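# Tensor Completion via Invertible Transformation: Sample Size and Computational Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song, Ng and Zhang asked whether tensor completion by multi-rank extends from unitary transformations to all invertible ones. We show that it extends statistically but, under a standard cryptographic assumption, not computationally. For every invertible transformation and every multi-rank, we determine up to logarithmic factors how many random entries identify an incoherent tensor. This number depends on the transformation only through its pattern of vanishing minors, and never on its condition number. We then assume that learning parity with noise is subexponentially hard. We construct incoherent tensors with $N$ entries and $n\times n$ slices that are identified by a $(\log n)^{O(1)}/n$ fraction of their entries. Nevertheless, no polynomial-time algorithm improves on filling in zeros, even when the transformation is known, the observations are exact, and only about $N^{0.01}$ random entries are missing. Under the planted sparse vector conjecture, hardness at a sampling rate tending to one already occurs for tubal rank two and polynomial dimensions.

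**Keywords:** tensor completion, transformed tensor singular value decomposition, invertible transformation, sampling sizes, statistical–computational gap

**AMS Subject Classifications:** 15A69, 15A83, 68Q17

## 1 Introduction

In tensor completion one sees the entries of $\mathcal Z\in\mathbb C^{n_1\times n_2\times n_3}$ on a set $\Omega$ and has to find the others. The transformed tensor singular value decomposition (SVD) [13, 14] gives a widely used model for this task. A matrix $\Phi$ is applied to every tube of $\mathcal Z$, and the frontal slices of the result are assumed to have small ranks $r_1,\dots,r_{n_3}$. The vector $\mathbf r$ of these ranks is the multi-rank, and $r=\max_t r_t$ is the tubal rank. We write
$$N=n_1n_2n_3,\qquad n_{(1)}=\max\{n_1,n_2\},\qquad n_{(2)}=\min\{n_1,n_2\}.$$

The model makes sense for every invertible $\Phi$, but most recovery guarantees require orthogonality. Zhang and Aeron [23] treated the Fourier transform, and Lu, Peng and Wei [15] treated multiples of orthogonal matrices. Song, Ng and Zhang [18] stated a bound for unitary $\Phi$ in which $rn_3$ is replaced by $\sum_t r_t$. They closed their paper by asking for an extension to arbitrary invertible transformations.

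Ge, Chen, Chen and Jiang [8] allow any injective $\Phi$. Their bound uses the tubal rank and has an additional factor $\kappa^2+\phi^2$. Here $\kappa=\kappa(\Phi)$ is the condition number, and $\phi$ is $n_3$ times the largest squared modulus of an entry of $\Phi$ or $\Phi^{-1}$. This bound is empty once $\kappa\ge\sqrt{n_{(2)}}$.

Two questions therefore remain. How many entries does a general invertible transformation require? Can an efficient algorithm work with that many? Table 1 compares the earlier bounds with our answers. The earlier bounds are quoted as stated, each with its own incoherence parameter $\mu$, and none of them is used below.

**Table 1.** Sample sizes for uniformly random entries.

| Transformation | Sample size | Meaning |
|---|---|---|
| Fourier [23] | $O(\mu rn_3n_{(1)}\log N)$ | sufficient for a convex program |
| Orthogonal [15] | $O(\mu rn_3n_{(1)}\log^2N)$ | sufficient for a convex program |
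| Unitary [18] | $O(\mu\sum_tr_t\,n_{(1)}\log N)$ | sufficient for a convex program |
| Invertible [8] | $O((\kappa^2+\phi^2)\mu rn_3n_{(1)}\log^2(\kappa N))$ | sufficient for a convex program |
| Invertible (Theorem 3.1) | $\mu R_\Phi(\mathbf r)\,n_{(1)}$, up to $O(\log^3N)$ | necessary and sufficient for uniqueness, for each $\Phi$ |
| Invertible (Theorem 3.2) | more than $N-N^\gamma$, for any fixed $\gamma>0$ | conditionally necessary for polynomial time, for some $\Phi$ |

The quantity $R_\Phi(\mathbf r)$ is combinatorial and lies between $\sum_tr_t$ and $rn_3$. It equals $\sum_tr_t$ for almost every $\Phi$, including some with exponentially large condition number. So poor conditioning costs nothing in terms of uniqueness. In terms of computation, it can cost almost all of the entries.

Earlier lower bounds for completion concern other situations. Hardt, Meka, Raghavendra and Weitz [11] let an adversary choose the observed positions. Barak and Moitra [4] consider noisy tensors of low CP rank at a vanishing sampling rate, and Bangachev et al. [3] consider noisy tensors of high order. Poor conditioning is also a known source of hardness in sparse regression [10, 12, 22]. We know of no earlier lower bound for exact, uniformly sampled entries of an incoherent low-rank tensor at a constant sampling rate.

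The idea of the hard instances is as follows. Each tube is cut into segments, whose entries are random subject to a prescribed sum. The sums spell out a secret key, so one missing entry per segment hides the key. The matrix $\Phi$ contains encryptions of the frontal slices under that same key. Decryption is linear over the reals and is almost always correct. Applying $\Phi$ to the complete tensor subtracts from each slice its own decryption. Only the rare decryption errors remain, and they form matrices of low rank.

Several ingredients come from other work.

- Computing a parity on most inputs by a real polynomial of low degree is the device of Daniely [6] and of Alman and Williams [1].
- Our way of encrypting affine functions of an unknown key is due to Applebaum, Cash, Peikert and Sahai [2].
- Spreading a key over the examples, in order to separate statistical from computational sample size, goes back to Decatur, Goldreich and Ron [7].
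- Our uniqueness proof counts supports through sparse row and column bases and zero patterns, as Golovnev, Regev and Weinstein [9] do for minrank. Yan et al. [20] use zero patterns to prove uniqueness for matrices, and for $n_3=1$ their result is sharper than ours.

Section 2 fixes the notation and defines $R_\Phi(\mathbf r)$. Section 3 contains the theorems and their proofs. Section 4 gives examples, and Section 5 lists open questions. The auxiliary lemmas are proved in the appendices.

## 2 Transformed Tensor SVD under an Invertible Transformation

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The $k$-th frontal slice of $\mathcal Z$ is $\mathcal Z^{(k)}$. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. The notation $\Omega\sim\mathrm{Ber}(\rho)$ means that each position is observed independently with probability $\rho$, and $m=\rho N$ is the expected sample size.

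Let $\Phi\in\mathbb C^{n_3\times n_3}$ be invertible, and let $\psi_t$ be the $t$-th column of $\Phi^{-1}$. The transformed tensor $\hat{\mathcal Z}$ is defined by
$$\hat{\mathcal Z}^{(t)}=\sum_k\Phi_{tk}\mathcal Z^{(k)},\qquad\text{so that}\qquad \mathcal Z=\sum_t\hat{\mathcal Z}^{(t)}\otimes\psi_t .$$
The skinny transformed tensor SVD of $\mathcal Z$ consists of the compact SVDs $\hat{\mathcal Z}^{(t)}=U_t\Sigma_tV_t^H$.

**Definition 2.1.** For $\mathbf r\in\mathbb N_{\ge0}^{n_3}$ and $\mu\ge1$, the class $\mathfrak M(\Phi,\mathbf r,\mu)$ consists of the tensors that satisfy, for all $t,i,j$,
$$\operatorname{rank}\hat{\mathcal Z}^{(t)}\le r_t,\qquad \|U_t^H\mathbf e_i\|^2\le\frac{\mu r_t}{n_1},\qquad \|V_t^H\mathbf e_j\|^2\le\frac{\mu r_t}{n_2}.$$
We abbreviate $\mathfrak M_r(\Phi)=\mathfrak M(\Phi,(r,\dots,r),1)$.

Thus the usual matrix incoherence condition is imposed on each transformed slice.

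**Definition 2.2.** For $K\subseteq[n_3]$, let
$$\omega(K)=\min\Big\{\sum_{t\in B}r_t:\ |B|=|K|,\ \det\Phi_{B,K}\ne0\Big\},$$
where $\Phi_{B,K}$ is the submatrix with rows $B$ and columns $K$, and $\omega(\emptyset)=0$. The *effective rank sum* is
$$R_\Phi(\mathbf r)=n_3\max_{K\ne\emptyset}\frac{\omega(K)}{|K|}.$$

Since $\omega([n_3])=\sum_tr_t$ and $\omega(K)\le r|K|$, we have $\sum_tr_t\le R_\Phi(\mathbf r)\le rn_3$.

For $a\ge1$ put
$$C_a=\operatorname{span}\{\psi_t:r_t\ge a\}=\{z:(\Phi z)_t=0\text{ whenever }r_t<a\}.$$
Let $\mathbb C^K$ denote the vectors supported on $K$. We call $K$ an *information set* of a subspace $C$ if restriction to $K$ is a bijection from $C$ to $\mathbb C^K$.

**Lemma 2.3.** Let $r\ge1$ and $h=\lfloor\log_2r\rfloor+1$.

(i) For every $K$, we have $\omega(K)=\sum_{a\ge1}\dim(C_a\cap\mathbb C^K)$.

(ii) There are random sets $K_0,\dots,K_{h-1}$ such that $K_\ell$ is always an information set of $C_{2^\ell}$ and
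$$\sum_\ell2^\ell\,\mathbb P[k\in K_\ell]\le 2R_\Phi(\mathbf r)/n_3\qquad\text{for all }k\in[n_3].$$

## 3 Main Results

### 3.1 Statements

The first theorem is unconditional.

**Theorem 3.1.** Let $\Phi$ be any invertible matrix. Suppose that $n_{(2)}\ge2$, $\mathbf r\ne0$ and $\mu r\le n_{(2)}$. Let $\mathfrak M=\mathfrak M(\Phi,\mathbf r,\mu)$ and $\Omega\sim\mathrm{Ber}(m/N)$.

(i) Suppose that
$$m\ge2400\,\mu R_\Phi(\mathbf r)\,n_{(1)}\log_2(2r)\log^2N .$$
Then each fixed $\mathcal Z\in\mathfrak M$ is, with probability at least $1-N^{-12}$, the only member of $\mathfrak M$ with the observed entries $\mathcal P_\Omega(\mathcal Z)$.

(ii) Suppose that $\mu>1$ and $m\le\frac14\mu R_\Phi(\mathbf r)\,n_{(1)}$. Then there is a $\mathcal Z\in\mathfrak M$ such that, with probability at least $1-2^{-n_{(1)}}$, infinitely many members of $\mathfrak M$ agree with $\mathcal Z$ on $\Omega$.

Our computational lower bounds rule out much more than exact recovery. Consider a sequence of distributions of pairs $(\Phi,\mathcal Z)$, and draw $\Omega\sim\mathrm{Ber}(\rho)$ independently of the pair. An algorithm receives $\Phi$, the rank bound $r$, the set $\Omega$ and $\mathcal P_\Omega(\mathcal Z)$, and it returns a tensor $\mathcal X$. We call the sequence *hard at rate $\rho$* if, for every randomized polynomial-time algorithm and every fixed $\varepsilon\in(0,1)$,
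$$\mathbb P\Big[\|\mathcal P_{\Omega^c}(\mathcal X-\mathcal Z)\|_F\le(1-\varepsilon)\|\mathcal P_{\Omega^c}(\mathcal Z)\|_F\Big]\longrightarrow0. \tag{1}$$
Filling in zeros satisfies the inequality with $\varepsilon=0$. Rates may depend on the size, and are taken to be rational and efficiently computable.

**Assumption LPN (learning parity with noise).** There are a rational $\eta\in(0,\frac12)$ and a constant $\alpha>\frac12$ for which the following holds. Let $\mathbf s\in\{0,1\}^\lambda$ be uniform. Consider independent samples $(\mathbf a,\ \mathbf a\cdot\mathbf s+\zeta\bmod2)$, where $\mathbf a\in\{0,1\}^\lambda$ is uniform and $\zeta\sim\mathrm{Ber}(\eta)$. Every randomized algorithm with running time $2^{\lambda^\alpha}$ distinguishes these samples from uniform pairs with advantage $o(1)$ as $\lambda\to\infty$.

This assumption is used in cryptography, for example in [21]. The best known algorithm takes time $2^{O(\lambda/\log\lambda)}$ [5].

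**Theorem 3.2.** Suppose that Assumption LPN holds, and fix $\gamma\in(0,1)$. There is a constant $C$ such that, for every large power of two $n$, there are integers $n_3\le\exp(\log^Cn)$ and $r\le\log^Cn$ and a distribution of pairs $\Phi\in\mathbb Q^{n_3\times n_3}$, $\mathcal Z\in\mathbb Q^{n\times n\times n_3}$ with these properties.

(i) With probability $1-o(1)$, we have $\det\Phi=1$, $\kappa(\Phi)\le n_3^C$ and $\mathcal Z\in\mathfrak M_r(\Phi)$.

(ii) The distributions are hard at every rate $\rho\le1-N^{\gamma-1}$.

By Theorem 3.1(i), these same tensors are uniquely determined at the rate $\rho=(\log n)^{O(1)}/n$. So the gap covers nearly the whole range of sampling rates.

A second assumption gives constant tubal rank and polynomial dimensions. For this one, algorithms work with exact real numbers.

**Assumption PSV (planted sparse vector).** One observes $T\ge d$ independent vectors in $\mathbb R^d$. Under the null hypothesis they are standard Gaussian. Under the planted hypothesis a uniform unit vector $\mathbf v$ is drawn once, and each sample is
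$$\mathbf a=\zeta\mathbf v+(I-\mathbf v\mathbf v^T)\mathbf g .$$
Here $\mathbf g$ is standard Gaussian, and the independent scalar $\zeta$ is $0$ with probability $1-\delta$ and $\mathcal N(0,1/\delta)$ otherwise. The assumption is that no polynomial-time test has vanishing error along an infinite sequence of sizes with $d\delta\ge T^{0.51}$.

This is the detection problem of Mao and Wein [16, Problem 1.6 and Model 1.8], who prove that low-degree tests fail when $d\delta\gg\sqrt T$. It has been studied less than LPN.

**Theorem 3.3.** Suppose that Assumption PSV holds. There is a constant $C$ such that, for every large power of two $n$, there is a distribution of real pairs $(\Phi,\mathcal Z)$, with $\mathcal Z$ of size $n\times n\times n^{43}$, with these properties.

(i) With probability $1-o(1)$, we have $\det\Phi=1$, $\kappa(\Phi)\le n^C$ and $\mathcal Z\in\mathfrak M_2(\Phi)$.

(ii) The distributions are hard at every rate $\rho\le1-n^{-1/2}$.

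### 3.2 The sample size for uniqueness

Write $R=R_\Phi(\mathbf r)$ and $h=\lfloor\log_2r\rfloor+1$, and set
$$\theta=\frac{24\mu R\log N}{n_{(2)}n_3}.$$

**Lemma 3.4.** In the setting of Theorem 3.1, fix $\mathcal Z\in\mathfrak M$. For $s\ge1$, let $\mathcal F_s$ be the family of sets of size $s$ that occur as the support of $\mathcal X-\mathcal Z$ with $\mathcal X\in\mathfrak M$. Then $\mathcal F_s$ is empty if $s<1/(4\theta)$, and $|\mathcal F_s|\le N^{48h\theta s}$ for every $s$.

**Proof of Theorem 3.1.** (i) The hypothesis gives $\rho\ge100h\theta\log N$. Uniqueness fails only if $\Omega$ is disjoint from a member of some $\mathcal F_s$. By Lemma 3.4, this has probability at most
$$\sum_{1/(4\theta)\le s\le N}N^{48h\theta s}e^{-\rho s}\le\sum_{1/(4\theta)\le s\le N}N^{-52h\theta s}\le N^{-12}.$$

(ii) After transposing the slices if necessary, assume $n_1\le n_2$. Let $n'=\lceil n_1/\mu\rceil$, so that $r\le n'\le\min\{n_1,2n_1/\mu\}$. Let $\mathbf u_1,\dots,\mathbf u_r\in\mathbb C^{n_1}$ be distinct columns of the unitary Fourier matrix of order $n'$, padded with zeros. Let $\mathbf v_1,\dots,\mathbf v_r$ be distinct columns of the unitary Fourier matrix of order $n_2$. Define
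$$\hat{\mathcal Z}^{(t)}=\sum_{a\le r_t}\mathbf u_a\mathbf v_a^H .$$
The squared row norms of $U_t$ are at most $r_t/n'\le\mu r_t/n_1$, and those of $V_t$ equal $r_t/n_2$. Hence $\mathcal Z\in\mathfrak M$, and the condition on $V_t$ is strict whenever $r_t>0$.

Let $K$ attain the maximum in Definition 2.2. For $j\in[n_2]$, consider the space of tensors
$$\mathcal D=\sum_{a\le r}(\mathbf u_a\mathbf e_j^T)\otimes z_a,\qquad z_a\in C_a\cap\mathbb C^K .$$
By Lemma 2.3(i), it has dimension $R|K|/n_3$. Its members are supported on the box $[n']\times\{j\}\times K$. The expected number of observations in this box is $\rho n'|K|\le R|K|/(2n_3)$. By Markov's inequality, with probability at least $\frac12$ the box contains fewer observations than the dimension. In that case some nonzero $\mathcal D$ vanishes on $\Omega$. The $n_2$ boxes are disjoint, so this happens for some $j$ with probability at least $1-2^{-n_2}$.

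Since $(\Phi z_a)_t=0$ for $a>r_t$, the columns of $\hat{\mathcal D}^{(t)}$ lie in the column space of $\hat{\mathcal Z}^{(t)}$. For small $\tau$, the transformed slices of $\mathcal Z+\tau\mathcal D$ therefore keep their ranks and column spaces, and their row spaces move continuously. Thus $\mathcal Z+\tau\mathcal D\in\mathfrak M$ for all small $\tau$. ∎

### 3.3 Construction of the hard instances

Let $n$ be a power of two, and let $\mathbf h_1,\dots,\mathbf h_n$ be the columns of a $\pm1$ Hadamard matrix. For $e=(a,b)\in[n]^2$ put $E_e=\mathbf h_a\mathbf h_b^T$. Every real $n\times n$ matrix $A$ has the expansion $A=\sum_en^{-2}\langle A,E_e\rangle E_e$.

The construction takes integers $w\ge2$ and $M\ge1$, a *key* $\mathbf y\in\mathbb R^d$, and a randomized *encoder*. The encoder maps a number $x$ to a vector $\mathrm{Enc}(x)\in\mathbb R^d$ such that
$$\mathbb P\big[\langle\mathrm{Enc}(x),\mathbf y\rangle\ne x\big]\le\delta . \tag{2}$$

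**The tensor.** The third index is a pair $(g,k)$ with $g\in[n]^2\times[d]$ and $k\in[w]$, so $n_3=n^2dw$. A *segment* is the set of $w$ positions with $(i,j,g)$ fixed. There are $S=n^4d$ segments, and $N=Sw$.

Let $\xi$ be a tensor with independent uniform entries. They take values in $\{-M,\dots,M\}$ in the *discrete case* and in $[-M,M]$ in the *continuous case*. Let $\mathcal W$ be obtained from $\xi$ by subtracting from each entry the mean of its segment. For $g=(e,l)$ define
$$\mathcal Z^{(g,k)}=\mathcal W^{(g,k)}\quad(k<w),\qquad \mathcal Z^{(g,w)}=\mathcal W^{(g,w)}+y_lE_e . \tag{3}$$

**The transformation.** For all $g$, all $k<w$ and all $e$, let
$$x_{gke}=n^{-2}\langle\mathcal Z^{(g,k)},E_e\rangle,\qquad \mathbf c_{gke}=\mathrm{Enc}(x_{gke}),$$
using independent encodings. Define $\Phi$ by
$$(\Phi z)_{g,w}=\sum_{k=1}^wz_{g,k},\qquad (\Phi z)_{g,k}=z_{g,k}-\sum_{e,l}(\mathbf c_{gke})_l\,(\Phi z)_{(e,l),w}\quad(k<w). \tag{4}$$

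**Proposition 3.5.** Fix the key $\mathbf y$.

(i) We have $\det\Phi=1$ and $\kappa(\Phi)\le(1+n_3)^2(1+n_3\max\|\mathbf c_{gke}\|_\infty)^2$. For every $r\ge1$,
$$\mathbb P[\mathcal Z\notin\mathfrak M_r(\Phi)]\le n_3(n^2\delta)^{r+1}.$$

(ii) Suppose that $M\ge nS\|\mathbf y\|_\infty$, and that $\mathbf y$ is integral in the discrete case. Fix a set $\Omega$ that misses a position in every segment. Define $\mathcal Z'$ as in (3), but in each segment add $y_lE_e(i,j)$ at the first missing position instead of position $w$. Then:

- $\mathcal P_\Omega(\mathcal Z')=\mathcal P_\Omega(\mathcal W)$ and $\|\mathcal Z'-\mathcal W\|_F\le M$.
- The laws of $\mathcal Z$ and $\mathcal Z'$ are within total variation distance $1/n$.
- If $g=(e_0,l)$, each coefficient $x'_{gke}$ of $\mathcal Z'$ has the form $x^0+x^1y_l$. The numbers $x^0,x^1$ can be computed from $(\Omega,\xi)$, and $|x^0|\le2M$, $|x^1|\le1$.

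**Proof.** (i) We can write $\Phi=(I-A_2)(I+A_1)$. Here $A_1$ maps the coordinates with $k<w$ to those with $k=w$, and $A_2$ maps in the opposite direction. Both matrices have square zero. Hence $\det\Phi=1$ and $\Phi^{-1}=(I-A_1)(I+A_2)$, which gives the bound on $\kappa$.

Every segment of $\mathcal W$ sums to zero. Therefore
$$\hat{\mathcal Z}^{((e,l),w)}=y_lE_e,\qquad \hat{\mathcal Z}^{(g,k)}=\sum_e\big(x_{gke}-\langle\mathbf c_{gke},\mathbf y\rangle\big)E_e\quad(k<w).$$
By (2) and independence, a given sum has more than $r$ nonzero terms with probability at most $(n^2\delta)^{r+1}$. Now consider a combination of at most $r$ of the matrices $E_e$. Its column space and its row space each lie in the span of at most $r$ Hadamard columns. The orthogonal projection onto such a span has diagonal entries at most $r/n$. A union bound over the slices proves (i).

(ii) The first and third assertions follow from the definition of $\mathcal Z'$, because $\mathcal W$ has entries of size at most $2M$ and $E_e$ has entries $\pm1$.

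For the second, form $\xi'$ from $\xi$ as follows. In each segment, add $y_lE_e(i,j)$ at the first missing position and subtract it at position $w$. The segment means do not change, so (3) applied to $\xi'$ gives exactly $\mathcal Z'$. At most $2S$ independent uniform variables have been shifted, each by at most $\|\mathbf y\|_\infty$. The total variation distance is thus at most $2S\|\mathbf y\|_\infty/(2M)\le1/n$. ∎

We need two more lemmas. The first says that $\mathcal W$ cannot be predicted from its own observed entries.

**Lemma 3.6.** Let $\Omega\sim\mathrm{Ber}(\rho)$. Suppose that $S\to\infty$ and $(1-\rho)w/\log S\to\infty$.

(i) With probability $1-o(1)$, every segment has a missing position and $\|\mathcal P_{\Omega^c}(\mathcal W)\|_F\ge M\sqrt S$.

(ii) Let $\mathcal X$ be any function of $\Omega$, of $\mathcal P_\Omega(\mathcal W)$, and of randomness independent of $(\Omega,\xi)$. For each fixed $\varepsilon\in(0,1)$,
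$$\mathbb P\big[\|\mathcal P_{\Omega^c}(\mathcal X-\mathcal W)\|_F\le(1-\varepsilon)\|\mathcal P_{\Omega^c}(\mathcal W)\|_F\big]=o(1).$$

The second lemma makes LPN decryption linear over the reals. A *ciphertext* of a bit $\beta$ under the secret $\mathbf s$ is a list $\mathsf c$ of $q$ independent pairs
$$(\mathbf a_i,\ \mathbf a_i\cdot\mathbf s+\zeta_i+\beta\bmod2),$$
with $\mathbf a_i$ uniform and $\zeta_i\sim\mathrm{Ber}(\eta)$. For $A\subseteq[\lambda]$, let $\chi_A(\mathbf s)=(-1)^{\mathbf 1_A\cdot\mathbf s}$.

**Lemma 3.7.** Suppose that $n\to\infty$ and $\log n=o(\lambda)$. There are integers $q=O(\log n)$ and $\Delta=\Theta(\sqrt{\lambda\log n})$ for which the following holds. Let
$$\mathbf y(\mathbf s)=(\chi_A(\mathbf s))_{|A|\le2\Delta}\in\{\pm1\}^d .$$
There is a map $D$ from lists of $q$ pairs to $\mathbb Q^d$ that does not depend on $\mathbf s$, is computable in time $(nd)^{O(1)}$, and satisfies $\|D(\mathsf c)\|_\infty\le2^qd^2$. For all but a fraction $o(1)$ of the secrets $\mathbf s$, a ciphertext $\mathsf c$ of either bit $\beta$ satisfies
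$$\mathbb P\big[\langle D(\mathsf c),\mathbf y(\mathbf s)\rangle\ne\beta\big]\le2n^{-6}.$$

### 3.4 The computational lower bounds

**Proof of Theorem 3.2.** *Parameters.* Fix an integer $c>\max\{1,1/(2\alpha-1)\}$ and let $\lambda=(\log_2n)^c$. Draw $\mathbf s$ uniformly, and take the key $\mathbf y=\mathbf y(\mathbf s)$ of Lemma 3.7. Use the discrete case of the construction, with
$$M=nS,\qquad w=S^{\lceil2/\gamma\rceil},\qquad r=\lceil\log n_3/\log n\rceil .$$
Since $d\le(\mathrm e\lambda/(2\Delta))^{2\Delta}$, we have
$$\log N=O\Big(\sqrt{\lambda\log n}\,\log\frac{\lambda}{\log n}\Big). \tag{5}$$
By the choice of $c$, the right side is $o(\lambda^\alpha)$. It is also $(\log n)^{O(1)}$, which gives the stated bounds on $n_3$ and $r$. If $\rho\le1-N^{\gamma-1}$, then $(1-\rho)w\ge N^\gamma/S\ge S$. So Lemma 3.6 applies.

*The encoder.* Every coefficient $x$ of $\mathcal Z$ or $\mathcal Z'$ is a multiple of $1/(n^2w)$ with $|x|\le2M+1$. It therefore has a binary expansion
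$$n^2w(x+2M+1)=\sum_{i<B}2^i\beta_i$$
of a fixed length $B=O(\log N)$. Draw independent ciphertexts $\mathsf c_i$ of the bits $\beta_i$, and set
$$\mathrm{Enc}(x)=\frac1{n^2w}\sum_{i<B}2^iD(\mathsf c_i)-(2M+1)\mathbf e_\emptyset . \tag{6}$$
Here $\mathbf e_\emptyset$ is the coordinate vector of $A=\emptyset$, for which $y_\emptyset=1$. Outside the exceptional secrets of Lemma 3.7, condition (2) holds with $\delta=2Bn^{-6}\le n^{-3}$. Then $n_3(n^2\delta)^{r+1}\le1/n$. The entries of (6) are bounded by $n_3^{O(1)}$. Part (i) now follows from Proposition 3.5(i).

*The test.* Fix a polynomial-time algorithm and $\varepsilon\in(0,1)$. We build a test whose input is a stream of pairs $(\mathbf a,b)$, which are either LPN samples or uniform.

The test draws $\Omega$ and $\xi$, and rejects if some segment is fully observed. Otherwise it considers the tensor $\mathcal Z'$ of Proposition 3.5(ii). For $g=(e_0,A)$, the coefficient $x'_{gke}$ is a known function of the single unknown sign $y_A$. Every Boolean function of one bit is affine. So each binary digit $\beta$ of this coefficient has the form
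$$\beta=\mathbf u\cdot\mathbf s+v\bmod2,\qquad \mathbf u\in\{0,\mathbf 1_A\},\quad v\in\{0,1\}.$$
The test finds $\mathbf u$ and $v$ by trying both values of $y_A$. For this digit it takes $q$ fresh input pairs and replaces each by
$$(\mathbf a+\mathbf u,\ b+v)\bmod2 . \tag{7}$$
It uses the resulting lists as the ciphertexts in (6), and forms $\Phi$ by (4). It then runs the algorithm on $(\Phi,r,\Omega,\mathcal P_\Omega(\mathcal W))$, and accepts if the output $\mathcal X$ satisfies
$$\|\mathcal P_{\Omega^c}(\mathcal X-\mathcal W)\|_F\le(1-\varepsilon/2)\|\mathcal P_{\Omega^c}(\mathcal W)\|_F . \tag{8}$$
The running time is $N^{O(1)}$. By (5), this is less than $2^{\lambda^\alpha}$ for large $n$.

*Uniform input.* The pairs (7) are uniform and independent of $(\Omega,\xi)$. Hence $\Phi$ is independent of $(\Omega,\xi)$. By Lemma 3.6(ii), the test accepts with probability $o(1)$.

*LPN input.* If $b=\mathbf a\cdot\mathbf s+\zeta$, then modulo two
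$$b+v=(\mathbf a+\mathbf u)\cdot\mathbf s+\zeta+\beta,$$
and $\mathbf a+\mathbf u$ is uniform. Conditionally on $(\mathbf s,\Omega,\xi)$, the lists are therefore exactly independent ciphertexts of the digits of $\mathcal Z'$. In other words, $\Phi$ is generated from $(\mathbf s,\mathcal Z')$ by the same random rule that generates it from $(\mathbf s,\mathcal Z)$ in the construction.

By Proposition 3.5(ii) and Lemma 3.6(i), the triple $(\Phi,\mathcal Z',\Omega)$ is then within total variation distance $o(1)$ of a true triple $(\Phi,\mathcal Z,\Omega)$, in which $\Omega$ is independent of $(\Phi,\mathcal Z)$. Moreover, the algorithm has received the correct observations, because $\mathcal P_\Omega(\mathcal W)=\mathcal P_\Omega(\mathcal Z')$.

Let $p_n$ be the probability in (1). With probability at least $p_n-o(1)$, the inequality in (1) holds for $\mathcal Z'$ and the bound of Lemma 3.6(i) holds as well. Since $\|\mathcal Z'-\mathcal W\|_F\le M$, we then have
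$$\|\mathcal P_{\Omega^c}(\mathcal X-\mathcal W)\|_F\le(1-\varepsilon)\|\mathcal P_{\Omega^c}(\mathcal W)\|_F+2M .$$
This implies (8) once $\sqrt S\ge4/\varepsilon$.

The advantage of the test is thus at least $p_n-o(1)$, and Assumption LPN gives $p_n\to0$. ∎

**Proof of Theorem 3.3.** Use the continuous case of the construction, with
$$d=n^{40},\qquad \delta=n^{-17},\qquad w=n,\qquad M=nSd .$$
Then $n_3=n^{43}$ and $N=n^{45}$. Lemma 3.6 applies because $(1-\rho)w\ge\sqrt n$.

Draw a uniform unit vector $\mathbf v$ and take $\mathbf y=\mathbf v/v_1$. Then $y_1=1$, and $\|\mathbf y\|_\infty\le d$ with probability $1-o(1)$. Let $L=nN(2M+1)$. For a fresh planted sample $\mathbf a$, define
$$\mathrm{Enc}(x)=L\mathbf a+x\,\mathbf y/\|\mathbf y\|^2 .$$
Then $\langle\mathrm{Enc}(x),\mathbf y\rangle=x+L\zeta/v_1$, so (2) holds. We have $n_3(n^2\delta)^3=n^{-2}$. With probability $1-o(1)$, all encodings have entries bounded by $n^{O(1)}$. Proposition 3.5(i) gives part (i).

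For part (ii) we use the test from the previous proof, changing only how it encodes. Since $y_1=1$, each coefficient of $\mathcal Z'$ equals $x'=\langle\mathbf u,\mathbf y\rangle$ for the known vector $\mathbf u=x^0\mathbf e_1+x^1\mathbf e_l$, and $\|\mathbf u\|\le2M+1$. The test takes a fresh input vector $\mathbf a$ and uses $L\mathbf a+\mathbf u$ as the encoding. It needs at most $N$ input vectors.

Shifting a standard Gaussian vector by $\mathbf z$ changes its law by at most $\|\mathbf z\|$ in total variation. We apply this under each hypothesis.

- Under the null hypothesis, $L\mathbf a+\mathbf u$ is within distance $1/(nN)$ of $L\mathbf a$, which is independent of $(\Omega,\xi)$.
- Under the planted hypothesis, write $\mathbf u=x'\mathbf y/\|\mathbf y\|^2+\mathbf u^\perp$ with $\mathbf u^\perp\perp\mathbf v$. The component of $\mathbf a$ orthogonal to $\mathbf v$ is standard Gaussian and independent of $\zeta$. So $L\mathbf a+\mathbf u$ is within distance $1/(nN)$ of $\mathrm{Enc}(x')$.

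These errors sum to at most $1/n$, and the previous analysis applies. The test accepts with probability $o(1)$ under the null hypothesis, and with probability at least $p_n-o(1)$ under the planted hypothesis.

Suppose that $p_n\ge2c'>0$ for infinitely many $n$. Take $T=N\lceil\log n\rceil$ samples and split them into $\lceil\log n\rceil$ batches. Multiply each batch by an independent uniformly random orthogonal matrix. Under either hypothesis, the batches become independent instances of the problem. Run the test on each batch, and answer "planted" if at least a fraction $c'$ of the runs accept. By Chebyshev's inequality, the error tends to zero along these $n$. For large $n$ we have $d\delta=n^{23}\ge T^{0.51}$, so this contradicts Assumption PSV. ∎

## 4 Examples

### 4.1 Effective rank sums

**Generic transformations.** If all minors of $\Phi$ are nonzero, then $\omega(K)$ is the sum of the $|K|$ smallest $r_t$. Hence $R_\Phi(\mathbf r)=\sum_tr_t$. This covers almost every matrix. It also covers the Hilbert matrix, whose condition number is exponential in $n_3$.

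**Unitary transformations.** The dimension of the intersection of two subspaces is at most the trace of the product of their orthogonal projections. For unitary $\Phi$, Lemma 2.3(i) therefore gives
$$R_\Phi(\mathbf r)\le n_3\max_k\sum_t|\Phi_{tk}|^2r_t .$$
Thus $R_\Phi(\mathbf r)=\sum_tr_t$ for the Fourier transform, and $R_\Phi(\mathbf r)\le2\sum_tr_t$ for the cosine transform.

**Block transformations.** If $\Phi$ is block diagonal with generic blocks, then $R_\Phi(\mathbf r)/n_3$ is the largest average of the $r_t$ over a block. In particular, $R_I(\mathbf r)=rn_3$.

### 4.2 Sizes of the hard instances

The reduction in Theorem 3.2 and the bound (5) need only $\log n=o(\lambda)$ and $\lambda\le n$. Other choices of $\lambda$ give two useful variants.

First, take $n$ to be a power of two of order $\lambda^c$ for a large constant $c$, and take $\rho=\frac12$. Suppose that a polynomial-time algorithm recovered tensors with the sample size of Theorem 3.1(i), up to any factor $(\log N)^{O(1)}$, for all invertible $\Phi$. It would then distinguish LPN samples from uniform ones in time $\exp(O(\sqrt\lambda\log^{3/2}\lambda))$.

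Second, suppose that LPN needs time $2^{\Omega(\lambda/\log\lambda)}$, which matches [5]. Then we may take $\lambda=\lceil\log n\,(\log\log n)^3\rceil$. Theorem 3.2 then holds with $n_3\le n^{(\log\log n)^2}$ and $r\le(\log\log n)^2$.

Finally, Theorem 3.3 shows that some polynomial dependence on the condition number, as in [8], is unavoidable under Assumption PSV. Let $C$ be the constant in that theorem. No polynomial-time algorithm succeeds for all $\Phi$ at the rate $\kappa^{1/(2C)}\mu r(\log N)^{O(1)}/n_{(2)}$.

## 5 Concluding Remarks

For every invertible transformation, the number of random entries needed for uniqueness is $\mu R_\Phi(\mathbf r)n_{(1)}$ up to logarithmic factors. Under either of our two assumptions, no efficient algorithm comes close to this number for all transformations, or even succeeds from 99% of the entries. An algorithmic extension of [18] must therefore restrict the transformation or assume more about the tensor.

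Several questions remain open. Our hard transformation is generated together with the tensor, and the algorithm is given only an upper bound on the multi-rank. We do not know whether hardness persists for a transformation fixed in advance, or when the exact multi-rank is revealed. We also do not know whether LPN gives hard instances with $n_3=n^{O(1)}$ and constant tubal rank, or how many of the logarithms in Theorem 3.1(i) are needed.

## Appendix A. Proof of Lemma 2.3

(i) Let $L_a=\{t:r_t<a\}$. By the definition of $C_a$,
$$\dim(C_a\cap\mathbb C^K)=|K|-\operatorname{rank}\Phi_{L_a,K}.$$
The sets $B$ in Definition 2.2 are the row bases of $\Phi_{[n_3],K}$. Each of them satisfies $|B\cap L_a|\le\operatorname{rank}\Phi_{L_a,K}$. Equality holds for all $a$ when $B$ is chosen greedily in increasing order of $r_t$. Since $\sum_{t\in B}r_t=\sum_{a\ge1}(|K|-|B\cap L_a|)$, the formula follows.

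(ii) By the minimax theorem for finite games, it suffices to show the following. For each probability vector $\pi$ on $[n_3]$, there are information sets with
$$\sum_\ell2^\ell\pi(K_\ell)\le2R_\Phi(\mathbf r)/n_3 .$$
Construct $K_\ell$ by scanning the coordinates in increasing order of $\pi_k$. Keep a coordinate if, as a functional on $C_{2^\ell}$, it is independent of those already kept.

For $u\ge0$ let $K(u)=\{k:\pi_k>u\}$. The number of kept coordinates outside $K(u)$ is the rank of the restriction of $C_{2^\ell}$ to the complement of $K(u)$. Therefore
$$|K_\ell\cap K(u)|=\dim\big(C_{2^\ell}\cap\mathbb C^{K(u)}\big).$$
The spaces $C_a$ decrease with $a$, and the interval $(2^{\ell-1},2^\ell]$ contains at least $2^{\ell-1}$ integers. Part (i) now gives
$$\sum_\ell2^\ell|K_\ell\cap K(u)|\le2\,\omega(K(u))\le\frac{2R_\Phi(\mathbf r)}{n_3}|K(u)| .$$
Integrating over $u\ge0$ proves the claim. ∎

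## Appendix B. Proof of Lemma 3.4

We use two published results.

- **Matrix Chernoff bound** [19, Theorem 1.1]. Let $X_i$ be independent positive semidefinite matrices of order $p$ with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i=\vartheta I$. Then $\sum_iX_i$ is singular with probability at most $p\exp(-\vartheta/b)$.
- **Zero patterns** [17, Theorem 1.1]. A list of $P$ polynomials of degree at most $\Delta$ in $p$ variables over a field has at most $\binom{P\Delta+p}{p}\le(P\Delta+1)^p$ zero patterns. The zero pattern at a point is the set of polynomials that vanish there.

*Step 1: a random set of positions.* For $0\le\ell<h$, let $T_\ell=\{t:2^\ell\le r_t<2^{\ell+1}\}$. Take the sets $K_\ell$ from Lemma 2.3(ii). Independently, choose $I_\ell\subseteq[n_1]$ and $J_\ell\subseteq[n_2]$ by including each index with probability
$$\theta_\ell=\min\{1,\ 6\cdot2^\ell\mu\log N/n_{(2)}\}.$$
Put
$$\Lambda_\ell=(I_\ell\times[n_2])\cup([n_1]\times J_\ell),\qquad \Gamma=\bigcup_\ell\Lambda_\ell\times K_\ell .$$
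A position $(i,j,k)$ belongs to $\Gamma$ with probability at most $\sum_\ell2\theta_\ell\,\mathbb P[k\in K_\ell]\le\theta$.

Call $\mathcal X\in\mathfrak M$ *regular* if the following holds for all $\ell$ and $t\in T_\ell$: the rows $I_\ell$ of its factor $U_t$ have full column rank, and so do the rows $J_\ell$ of its factor $V_t$. The rows of these factors have squared norms at most $2^{\ell+1}\mu/n_{(2)}$. Each condition is automatic if $\theta_\ell=1$. Otherwise the Chernoff bound shows that it fails with probability at most $n_{(2)}N^{-3}$. A fixed $\mathcal X$ is therefore irregular with probability at most $2n_3n_{(2)}N^{-3}\le N^{-2}\le\frac1{16}$.

*Step 2: reconstruction from $\Gamma$.* Fix the random sets and a finite family of regular tensors. For a member $\mathcal X$, write $X_t=\hat{\mathcal X}^{(t)}$. The tubes of $\mathcal X-\sum_{r_t<2^\ell}X_t\otimes\psi_t$ lie in $C_{2^\ell}$, and $K_\ell$ is an information set of this space. This gives the following fact.

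(∗) For $t\in T_\ell$ and $(i,j)\in\Lambda_\ell$, the entry $X_t(i,j)$ is a fixed linear combination of entries of $\mathcal X$ on $\Gamma$ and entries of the slices $X_{t'}$ with $r_{t'}<2^\ell$.

The slices with $r_t=0$ vanish. Now fix $\ell$ and write $I=I_\ell$, $J=J_\ell$. Let $U_I$ and $V_J$ denote the row submatrices of the factors of a slice. Choose $G=G_\ell\in\mathbb C^{|J|\times|I|}$ such that $V_J^HGU_I$ is invertible for every slice $U\Sigma V^H$ with index in $T_\ell$ of every member of the family. This is possible because each of these finitely many determinants is a nonzero polynomial in $G$, as the choice $G=V_JU_I^H$ shows.

Let $\tau>0$ and $\tau_\ell=\tau^{3^{h-1-\ell}}$. We compute approximations $\tilde X_t$ for $\ell=0,\dots,h-1$ in turn. For $t\in T_\ell$, let $Y$ be the array on $\Lambda_\ell$ obtained from (∗) with the earlier slices replaced by their approximations. Set
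$$\tilde X_t=Y_{\cdot J}\,G\,(Y_{IJ}G+\tau_\ell\,\mathrm{Id})^{-1}\,Y_{I\cdot}\,. \tag{9}$$
If $I$ or $J$ is empty, this is read as zero, and regularity forces $X_t=0$.

We claim that $\tilde X_t=X_t+O(\tau_\ell)$ as $\tau\to0$. Put $A=U_I$ and $B=\Sigma V_J^HG$, so that $BA$ is invertible. With exact inputs, (9) equals
$$U(BA+\tau_\ell)^{-1}BA\,\Sigma V^H=X_t+O(\tau_\ell).$$
The inverse that appears in (9) is then
$$(AB+\tau_\ell)^{-1}=\tau_\ell^{-1}\big(\mathrm{Id}-A(BA+\tau_\ell)^{-1}B\big)=O(\tau_\ell^{-1}).$$
The inputs are exact for $\ell=0$. For $\ell\ge1$ they have error $O(\tau_{\ell-1})=O(\tau_\ell^3)$ by induction. Such an error changes the inverse, and hence (9), by $O(\tau_\ell)$. This proves the claim.

Consequently $\mathcal X=\lim_{\tau\to0}\sum_t\tilde X_t\otimes\psi_t$. In particular, two members of the family that agree on $\Gamma$ are equal.

*Step 3: degrees.* The computed entries are rational functions of $\tau$ and of the entries on $\Gamma$. Suppose that before level $\ell$ they have a common denominator $Q$, and that $Q$ and all numerators have degree at most $\Delta$. Initially $Q=1$ and $\Delta=0$.

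The matrix $M_t=QY_{IJ}G+\tau_\ell Q\,\mathrm{Id}$ has polynomial entries of degree at most $\Delta+3^h$, and
$$\tilde X_t=\frac{(QY_{\cdot J})\,G\,\operatorname{adj}(M_t)\,(QY_{I\cdot})}{Q\det M_t}.$$
Over the new denominator $Q\prod_{t\in T_\ell}\det M_t$, all degrees are at most
$$(n_1n_3+1)(\Delta+3^h)\le N(\Delta+N^2).$$
After $h$ levels we therefore have $\Delta+1\le N^2(N+1)^h\le N^{4h}$.

*Step 4: counting.* For each $F\in\mathcal F_s$, choose $\mathcal X_F\in\mathfrak M$ with $\operatorname{supp}(\mathcal X_F-\mathcal Z)=F$. Let $p=\lfloor4\theta s\rfloor$. Say that $F$ is *captured* if $\mathcal Z$ and $\mathcal X_F$ are regular and $|F\cap\Gamma|\le p$. By Step 1 and Markov's inequality, this has probability at least $1-\frac18-\frac14>\frac12$.

If $\mathcal F_s$ is nonempty, fix a realization that captures at least half of its members. Apply Step 2 to $\mathcal Z$ and the captured tensors $\mathcal X_F$. Since $\mathcal X_F\ne\mathcal Z$, each captured $F$ meets $\Gamma$. Hence $p\ge1$, which proves the first assertion of the lemma.

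There are at most $N^p$ possibilities for the set $F\cap\Gamma$. Fix one. The entries of $\mathcal X_F$ on this set form a vector $x$ of at most $p$ variables, and its other entries on $\Gamma$ equal those of $\mathcal Z$. By Steps 2 and 3, for each position $\nu$,
$$(\mathcal X_F-\mathcal Z)_\nu=\lim_{\tau\to0}\frac{P_\nu(x,\tau)}{Q(x,\tau)} .$$
Here $P_\nu$ and $Q$ are fixed polynomials of degree at most $\Delta$, and $Q(x,\cdot)\not\equiv0$ at the vectors $x$ in question.

This limit is zero exactly when $P_\nu(x,\cdot)$ vanishes at $\tau=0$ to a higher order than $Q(x,\cdot)$. So $F$ is determined by the zero pattern, at $x$, of the coefficients of the powers of $\tau$. There are at most $(N+1)(\Delta+1)$ such coefficients, each of degree at most $\Delta$. They have at most $N^{10hp}$ zero patterns. Therefore
$$|\mathcal F_s|\le2N^pN^{10hp}\le N^{12hp}\le N^{48h\theta s}.\qquad∎$$

## Appendix C. Proof of Lemma 3.6

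Let $\bar w=(1-\rho)w$. By the Chernoff bound, with probability at least $1-Se^{-\bar w/8}=1-o(1)$ every segment has at least $\bar w/2\ge2$ missing positions. Fix such an $\Omega$, and let $m'=|\Omega^c|\ge S\bar w/2$. The entries of $\xi$ have mean zero and variance $\sigma^2\in[M^2/3,M^2]$.

Consider a segment with $u$ missing positions. Let $\bar\xi$ be the mean of $\xi$ over the segment, and let $\bar\xi_0$ be its mean over the missing positions. On the missing positions, write $\mathcal W=\mathcal W_0+\mathcal W_1$ with
$$\mathcal W_0=\bar\xi_0-\bar\xi,\qquad \mathcal W_1=\xi-\bar\xi_0 .$$
These two tensors are orthogonal. Each segment contributes $u\sigma^2(1/u-1/w)\le M^2$ to $\mathbb E\|\mathcal W_0\|_F^2$.

(i) We have
$$\|\mathcal W_1\|_F^2=\|\mathcal P_{\Omega^c}(\xi)\|_F^2-\sum_{\text{segments}}u\bar\xi_0^2 .$$
By Chebyshev's inequality, the first term is at least $m'M^2/4$ with probability $1-o(1)$. The second has mean at most $SM^2$, so it is at most $m'M^2/20$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
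$$\|\mathcal P_{\Omega^c}(\mathcal W)\|_F^2\ge m'M^2/5\ge SM^2 . \tag{10}$$

(ii) Condition on the observed entries of $\xi$, on the sum of the missing entries of $\xi$ in each segment, and on the independent randomness. This determines $\mathcal X$ and $\mathcal W_0$.

The segments of $\mathcal W_1$ remain independent. Within a segment, its entries are exchangeable, sum to zero, and are bounded by $2M$. They therefore have mean zero, and their covariance matrix has norm at most $4M^2u/(u-1)\le8M^2$.

Let $\mathcal A$ be $\mathcal P_{\Omega^c}(\mathcal X)$ scaled to unit norm, with $\mathcal A=0$ if that tensor vanishes. Then
$$\mathbb E|\langle\mathcal A,\mathcal W\rangle|^2\le\mathbb E\|\mathcal W_0\|_F^2+8M^2\le(S+8)M^2 .$$
The event in (ii) implies $|\langle\mathcal A,\mathcal W\rangle|^2\ge\varepsilon\|\mathcal P_{\Omega^c}(\mathcal W)\|_F^2$. By (10) and Markov's inequality, its probability is at most $5(S+8)/(\varepsilon m')+o(1)=o(1)$. ∎

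## Appendix D. Proof of Lemma 3.7

Let $q$ be the least odd integer that is at least $3\log n/(\frac12-\eta)^2$, and put
$$\Delta=\big\lceil\sqrt{2\lambda(q+1+6\log n)}\,\big\rceil,\qquad j_0=\lceil\lambda/4-\Delta\rceil .$$
Note that $\Delta=o(\lambda)$. In this appendix, inner products of binary vectors are taken over the integers.

*A polynomial for parity.* Define the polynomial of degree $2\Delta$
$$f(j)=(-1)^{j_0}\sum_{i=0}^{2\Delta}(-2)^i\binom{j-j_0}{i}.$$
If $j$ is an integer with $|j-\lambda/4|\le\Delta$, then $0\le j-j_0\le2\Delta$, and the binomial theorem gives $f(j)=(-1)^j$.

For integers $0\le j\le\lambda$ we have $|\binom{j-j_0}{i}|\le\binom{2\lambda}{i}$. Since $d\ge(\lambda/(2\Delta))^{2\Delta}$, it follows for large $n$ that
$$|f(j)|\le(2\mathrm e\lambda/\Delta)^{2\Delta}\le d^2 .$$

By Hoeffding's inequality, all but a fraction $o(1)$ of the secrets have Hamming weight within $\Delta$ of $\lambda/2$. Fix such an $\mathbf s$. For uniform $\mathbf a$, the variable $\mathbf a\cdot\mathbf s$ is binomial with mean within $\Delta/2$ of $\lambda/4$. Hence
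$$\mathbb P\big[f(\mathbf a\cdot\mathbf s)\ne(-1)^{\mathbf a\cdot\mathbf s}\big]\le2\exp(-\Delta^2/(2\lambda)). \tag{11}$$

*The map $D$.* The majority function on $\{\pm1\}^q$ is odd. So it has an expansion $\sum_{T\ne\emptyset}m_T\prod_{i\in T}z_i$ with rational coefficients $|m_T|\le1$.

Given $\mathsf c=((\mathbf a_i,b_i))_{i\le q}$, let $\mathbf a_T$ and $b_T$ be the sums modulo two of the $\mathbf a_i$ and of the $b_i$ over $i\in T$. For $\mathbf z\in\{0,1\}^\lambda$ define
$$F(\mathbf z)=\frac12-\frac12\sum_{T\ne\emptyset}m_T(-1)^{b_T}f(\mathbf a_T\cdot\mathbf z).$$
This polynomial has degree at most $2\Delta$, so $F=\sum_{|A|\le2\Delta}D_A\chi_A$ on the cube. Set $D(\mathsf c)=(D_A)_A$. Then $\langle D(\mathsf c),\mathbf y(\mathbf s)\rangle=F(\mathbf s)$, and $|D_A|\le\max|F|\le2^qd^2$. To compute the coefficients, multiply out the linear factors of each binomial coefficient in the basis $\chi_A$. This takes time $(2^qd)^{O(1)}=(nd)^{O(1)}$.

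*Correctness.* In a ciphertext, each $\mathbf a_T$ with $T\ne\emptyset$ is uniform. By (11), the identity $f(\mathbf a_T\cdot\mathbf s)=(-1)^{\mathbf a_T\cdot\mathbf s}$ holds for all such $T$, except with probability at most $2^{q+1}\exp(-\Delta^2/(2\lambda))\le n^{-6}$. When it holds, the sum in $F(\mathbf s)$ is the majority of the signs $(-1)^{\zeta_i+\beta}$. By Hoeffding's inequality, this majority differs from $(-1)^\beta$ with probability at most $\exp(-2q(\frac12-\eta)^2)\le n^{-6}$. Outside these two events, $F(\mathbf s)=\beta$. ∎
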